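\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\Id}{\mathtt{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\off}[1]{_{\setminus #1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dft}{def}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE\bf Learning the Dictionary for Matrix Completion:\\ No Spurious Stationary Points When Some Rescaling Is Incoherent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

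\begin{center}{\bf Abstract}\end{center}

Liu and Li showed that a low-rank matrix with a coherent row space can be completed if a suitable dictionary is supplied. Learning the dictionary from the same incomplete data is a nonconvex problem. We give a formulation of it that has no spurious stationary points: the log-det surrogate of the rank, with one learnt weight for each row and each column. Suppose that an $n\times n$ matrix of rank $r$ has coherence $\mu$ after some unknown rescaling of its rows and columns by factors in $[1/\kappa,1]$. Given $O(\mu rn\log^3n\log(e\kappa))$ random noiseless entries, a suitable penalty on the weights and a small enough smoothing parameter, with high probability \emph{every first-order stationary point recovers the matrix exactly}. The sample size depends on neither the condition number nor the coherence before rescaling. No fixed convex regularizer has this recovery guarantee, even at rank one. For an arbitrary rank-$r$ matrix observed at rate $\rho$ under bounded noise, and with suitable parameters, every stationary point is accurate to the noise level outside $O(r\log^3n/\rho)$ rows and columns. Alternating between two convex programs attains these guarantees from any feasible start, in a number of rounds that we bound explicitly.

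\section{Introduction}

Trajectories in a video, ratings and word counts all give matrices that are incomplete and close to low rank. Their rows and columns are seldom alike: the data points form clusters, and some are far larger than others. This makes the singular vectors \emph{coherent}, which the standard theory of matrix completion excludes. We study the following problem.

\begin{problem}[Completion of Non-Uniform Data]\label{pb}
Let $L_0\in\R^{m\times n}$ have low rank and possibly large coherence parameters. We observe $[X]_{ij}=[L_0]_{ij}$ for $(i,j)$ in a random set $\Omega$. Is there a model, using no side information, for which local search recovers $L_0$ from any starting point and from nearly the smallest possible number of entries?
\end{problem}

For incoherent matrices the answer is nuclear norm minimization~\cite{CR}. For an $n\times n$ matrix of rank $r$ and coherence $\mu$, it is now known to succeed with $O(\mu rn\log n)$ entries~\cite{Hariri,Yan}. Liu and Li~\cite{LL} observed that it deteriorates on non-uniform data, and they proposed Low-Rank Factor Decomposition (LRFD). In two-sided form, LRFD is
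\begin{equation}\label{eq:lrfd}
\min_Z\|Z\|_*\quad\textrm{s.t.}\quad\PO(X-AZB^T)=0 .
\end{equation}
They took $B=\Id$ and proved that the coherence of the row space is irrelevant if $A$ is low-rank, is incoherent and spans the columns of $L_0$. They estimated $A$ by nuclear norm minimization, so their guarantee applies when that first step has already succeeded. They also suggested optimizing the dictionary and the coefficients together.

Such a joint optimization is nonconvex, and the existing theory of nonconvex completion does not settle Problem~\ref{pb}. The results that exclude spurious local minima of rank-$r$ factorizations~\cite{GLM,GJZ,ChenLi} require incoherence. Their sample size is at least quadratic in $r$ and grows polynomially with the condition number. A sample size linear in $r$ has recently been reached for incoherent matrices, with a specially designed initialization~\cite{CLY}. The log-det heuristic of Fazel, Hindi and Boyd~\cite{FHB} amounts to solving \eqref{eq:lrfd} repeatedly with updated dictionaries. For the log-det surrogate, the guarantee known to us at near-optimal sample size is local and again assumes incoherence~\cite{KV}.

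Coherence has been approached in other ways. Chen et al.~\cite{CBSW} use leverage scores to choose the samples or to weight the nuclear norm. Wang, Zhang and Zhang~\cite{WZZ} estimate such weights from uniform samples. Kelner et al.~\cite{KLLST} recover $99\%$ of the rows and columns of any rank-$r$ matrix from $n^{1+o(1)}r$ entries, by an iteration that draws fresh samples and discards rows and columns. These works do not describe the stationary points of a joint objective.

In this paper we let the log-det objective shrink each row and each column at a fixed logarithmic price. Our contributions are as follows.
\begin{itemize}
\item[$\bullet$] If some rescaling of $L_0$ is incoherent and the two parameters of the model lie in explicit ranges, then with high probability every stationary point recovers $L_0$ (Theorem~\ref{thm:exact}). There are not even spurious saddle points. The sample size is linear in the rank, free of the condition number and logarithmic in the range of the rescaling. To our knowledge this is the first such result for a nonconvex rank surrogate in matrix completion, even for incoherent matrices.
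\item[$\bullet$] With no assumption beyond low rank, and under bounded noise, every stationary point is accurate outside a few rows and columns (Theorem~\ref{thm:noisy}). Both guarantees are attained by iterating LRFD (Theorem~\ref{thm:alg}).
\item[$\bullet$] Every fixed convex regularizer fails on some rank-one matrix covered by Theorem~\ref{thm:exact} (Proposition~\ref{prop:convex}). No method succeeds at a sampling rate much below the one set by the best rescaling (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Summary of Main Notations}

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms, $\sigma_k(M)$ for the $k$th largest singular value, and $|v|$ for the Euclidean norm of a vector. All SVDs are skinny. Let
\[
N=m+n\quad\textrm{and}\quad n_2=\min(m,n).
\]
The set $\Omega$ contains each position independently with probability $\rho$.

A \emph{line} is a row index or a column index, so there are $N$ lines. Rows form side $a=1$ and columns form side $a=2$. For a set $J$ of lines, $M\off{J}$ is $M$ with those lines set to zero. For $x\in\R^N$, the rescaled matrix $M^x$ is given by
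\[
[M^x]_{ij}=e^{-x_i-x_j}[M]_{ij}.
\]
If the rows of a matrix or vector $U$ are indexed by the lines of one side, then $U\off{J}$ and $U^x$ act on its rows only.

The \emph{leverage scores} of $M$ are the diagonal entries of the orthogonal projectors onto its column space and its row space. If $M$ has rank $r$, the largest scores on the two sides are $\mu_1(M)r/m$ and $\mu_2(M)r/n$, where $\mu_1,\mu_2$ are the usual coherence parameters. The letter $C$ denotes a numerical constant that may change from one occurrence to the next, and $C_0$ is one fixed, sufficiently large numerical constant.

\section{Analysis, Theory and Algorithm}

We first explain why a convex regularizer is not enough. We then give the model, its guarantees and an algorithm.

\subsection{Why Must the Model Be Nonconvex?}

Multiplying a line by a nonzero number does not affect whether a matrix is determined by its observed entries and its rank. It can, however, make the coherence almost maximal. We therefore measure coherence after rescaling. For $\kappa\ge1$, define
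\[
\tau_\kappa(L_0)=\min_{x\in[0,\log\kappa]^N}\ \big(\textrm{largest leverage score of }L_0^x\big).
\]
Always $\tau_\kappa(L_0)\le\max(\mu_1r/m,\mu_2r/n)$, and the gap can be large. For example, multiply the $j$th column of a $\mu$-incoherent matrix by $1/j$. Then $\mu_2$ may grow to order $n/r$, while $\tau_n\le\mu r/n_2$. A convex regularizer cannot in general take advantage of this.

\begin{proposition}\label{prop:convex}
For every fixed convex function $f:\R^{m\times n}\to\R$ there is a rank-one matrix $L_0$ with $\tau_{2N}(L_0)=1/n_2$ such that, with probability at least $1-\rho$, $L_0$ is not the unique minimizer of $f(L)$ subject to $\PO(L-L_0)=0$.
\end{proposition}

Thus a fixed convex regularizer needs almost all entries to succeed with high probability on these matrices. Theorem~\ref{thm:exact} recovers them at the rate $\rho=O(\log^4N/n_2)$.

\subsection{How Can the Dictionary Be Learnt without Spurious Solutions?}

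Let $\phi(Y)=\sum_k\log(1+\sigma_k(Y))$. This is the log-det surrogate, and $\phi(L/\delta)/\log(1/\delta)$ tends to $\rank(L)$ as $\delta\to0$. For a noise level $\eta\ge0$, call $L$ \emph{feasible} if $|[L-X]_{ij}|\le\eta$ on $\Omega$. Our model is
\begin{equation}\label{eq:model}
\min_{L,x}\ F(L,x)=\phi(L^x/\delta)+\theta\sum_{i=1}^Nx_i\quad\textrm{s.t.}\quad L\textrm{ is feasible},\ x\ge0,
\end{equation}
with parameters $\theta,\delta>0$. Fixing $x=0$ gives the model of~\cite{FHB}. The weights play the role of the column normalization in~\cite{LL}. They are a capped form of the scalings of Barthe~\cite{Barthe} and Forster~\cite{Forster}, and are related to the reweighting in~\cite{CLMMPS}.

A pair $(L,x)$ satisfying the constraints is \emph{stationary} if $F$ has a nonnegative one-sided derivative in every feasible direction. Since $F$ is coercive, stationary pairs exist. To connect them with LRFD, put
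\begin{equation}\label{eq:W}
Y=L^x/\delta,\quad W_1=(\Id+(YY^T)^{1/2})^{-1},\quad W_2=(\Id+(Y^TY)^{1/2})^{-1},\quad H_a=\Id-W_a .
\end{equation}
Let $h_i$ be the diagonal entry of $H_1$ or $H_2$ at line $i$. The \emph{effective rank} is
\[
d=\tr H_1=\tr H_2=\sum_k\frac{\sigma_k(Y)}{1+\sigma_k(Y)} .
\]
The dictionaries belonging to $(L,x)$ are
\begin{equation}\label{eq:dict}
A=\sqrt\delta\,\diag(e^{x_i})_{\rm rows}\,W_1^{-1/2},\qquad B=\sqrt\delta\,\diag(e^{x_j})_{\rm columns}\,W_2^{-1/2}.
\end{equation}
When $\eta>0$, we read the constraint in \eqref{eq:lrfd} as feasibility of $AZB^T$. The current matrix $L$ corresponds to $Z=W_1^{1/2}YW_2^{1/2}$, whose nuclear norm is $d$. Call a pair satisfying the constraints \emph{$\zeta$-stationary} if
\begin{itemize}
\item[(S1)] $h_i\le\theta$ for every line, with equality whenever $x_i>0$;
\item[(S2)] the optimal value of \eqref{eq:lrfd} with the dictionaries \eqref{eq:dict} is at least $d-\zeta$.
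\end{itemize}
Every stationary pair is $0$-stationary (Lemma~\ref{lem:major}). All proofs are in Section~\ref{sec:proof}.

\begin{theorem}[Noiseless]\label{thm:exact}
Fix a matrix $L_0$ of rank $r\ge1$ and a number $\kappa\ge1$. Let $\eta=0$ and $\PO(X-L_0)=0$. Suppose that
\[
C_0\,\tau_\kappa(L_0)\le\theta\le\frac{\rho}{C_0\log^3N\,\log(e\kappa)}
\qquad\textrm{and}\qquad
0<\delta\le\frac{\sigma_r(L_0)}{C_0\,\kappa^9N^5}.
\]
Then, with probability at least $1-N^{-10}$, every stationary pair of \eqref{eq:model} has $L=L_0$. On the same event, for the dictionaries of any $(\theta/C_0)$-stationary pair, problem \eqref{eq:lrfd} has a unique solution $Z^*$, and $AZ^*B^T=L_0$.
\end{theorem}

A valid $\theta$ exists as soon as $\rho\ge C_0^2\tau_\kappa(L_0)\log^3N\log(e\kappa)$. One may take $\theta$ at its upper limit, so neither the rank nor the rescaling has to be known. The singular values enter only through the upper limit on $\delta$. There is no lower limit, so the surrogate may be arbitrarily close to the rank. The next statement shows that rescaled coherence is the right parameter.

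\begin{proposition}\label{prop:lower}
Let $L_0$ have rank $r\ge1$ and let $\tau_\infty=\inf_\kappa\tau_\kappa(L_0)$. If $\rho\le\tau_\infty/2$, then with probability at least $1-2^{-n_2}$ another matrix of rank at most $r$ agrees with $L_0$ on $\Omega$.
\end{proposition}

Choose $\kappa$ with $\tau_\kappa\le2\tau_\infty$. The rate in Theorem~\ref{thm:exact} is then within a factor $O(\log^3N\log(e\kappa))$ of what is necessary for that particular matrix. Some matrices, such as one with a single nonzero column, have $\tau_\infty=1$ and cannot be fully recovered from few entries. For these the model still confines its error to a few lines.

\begin{theorem}[Noisy]\label{thm:noisy}
Let $0<\theta\le\rho/(C_0\log^3N)$. With probability at least $1-N^{-10}$, the following holds simultaneously for all $r\ge1$, all $L_0$ of rank at most $r$, all $\eta\ge0$, all $X$ with $|[X-L_0]_{ij}|\le\eta$ on $\Omega$, and all $\delta>0$ with $\delta\ge\eta\sqrt{mn/r}$. For every $1$-stationary pair $(L,x)$, and hence for every stationary pair, there is a set $J$ of lines with
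\[
|J|\le Cr/\theta\qquad\textrm{and}\qquad\|(L-L_0)\off{J}\|_F\le C\delta\sqrt r .
\]
\end{theorem}

For the largest allowed $\theta$, the exceptional set has $O(r\log^3N/\rho)$ lines. For $\eta>0$ and the smallest allowed $\delta$, the error elsewhere is $O(\eta\sqrt{mn})$, which is the size of the noise.

The proofs rest on a comparison of two counts. By (S1), each unit of effective rank in $Y$ is spread over at least $1/\theta$ lines. On the other hand, an error that vanishes on $\Omega$ is essentially confined to about $1/\rho$ lines per unit of rank, up to logarithms. When $\theta$ is much smaller than $\rho$, these facts are incompatible unless the excess rank is negligible.

\subsection{An Algorithm for Learning the Dictionary}

Algorithm~\ref{alg} alternates between the weights and LRFD. Both steps are convex programs (Lemma~\ref{lem:major}), and all rounds use the same observations.

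\begin{algorithm}[h!]
\caption{Iterated LRFD}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} the observed entries and any feasible matrix $L=L_{\rm init}$, for example $\PO(X)$.
\STATE \textbf{parameters:} $\theta\in(0,1]$ and $\delta>0$.
\STATE \textbf{1.} Let $x$ minimize $F(L,\cdot)$ over $x\ge0$.
\STATE \textbf{2.} Compute $d$, $A$ and $B$ from \eqref{eq:W} and \eqref{eq:dict}.
\STATE \textbf{3.} Let $Z^*$ solve \eqref{eq:lrfd}.
\STATE \textbf{4.} If $\|Z^*\|_*<d-\theta/C_0$, set $L=AZ^*B^T$ and return to Step 1.
\STATE \textbf{output:} $L$ and $\hat L=AZ^*B^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence]\label{thm:alg}
If its convex programs are solved exactly, Algorithm~\ref{alg} stops after at most $1+C_0n_2\theta^{-1}\log(1+\|L_{\rm init}\|/\delta)$ rounds. Under the hypotheses and on the event of Theorem~\ref{thm:exact}, $\hat L=L_0$. Under those of Theorem~\ref{thm:noisy}, $L$ satisfies the conclusion of that theorem.
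\end{theorem}

\section{Conclusion and Future Work}

The dictionary of LRFD can be learnt by local search. For a matrix that is incoherent after rescaling, and for parameters in the stated ranges, the weighted log-det model has no spurious stationary points at a sample size linear in the rank.

Some questions remain open. The factor $\log(e\kappa)$ is harmless when the rescaling has polynomial range, but some matrices need an exponentially large $\kappa$. We do not know whether this factor can be removed. Theorem~\ref{thm:alg} counts exact convex solves and does not treat finite precision. We have not optimized the constants or run experiments.

\section{Mathematical Proofs}\label{sec:proof}

We fix a small numerical constant $\eps>0$. The constants $C$ do not depend on $\eps$ or $C_0$. We choose $\eps$ after them, and $C_0$ after $\eps$. For a pair $(L,x)$ we use the notation \eqref{eq:W} and put
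\[
M=L_0^x/\delta,\qquad E=Y-M,\qquad Y=Y_++Y_-,
\]
where $Y_+$ is the part of the SVD of $Y$ with singular values above $1$. Let $k=\rank(Y_+)$ and $\nu=\|Y_-\|_*$. Then $(k+\nu)/2\le d\le k+\nu$.

For an $m\times n$ matrix $R$, define
\[
g(R)=\min\Big\{\big(\max_i|z_i|^2\big)\sum_i|z_i|^2\ :\ [R]_{ij}=\langle z_i,z_j\rangle\textrm{ for all rows $i$ and columns $j$}\Big\},
\]
where there is one vector $z_i$ for each line. This is a form of the decomposability parameter of~\cite{HKS}. It is homogeneous of degree two, and it does not increase when lines are multiplied by numbers in $[0,1]$. If $R=U\Sigma V^T$, the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$ form the \emph{balanced} factorization of $R$. It shows that $g(R)\le2\|R\|_*^2$. Under (S1), the balanced factorization of $Y_-$ has $|z_i|^2\le2h_i\le2\theta$, so
\begin{equation}\label{eq:tail}
g(Y_-)\le4\theta\nu,\qquad\|Y_-\|_F^2\le\nu .
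\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}

We begin with the majorization behind the log-det heuristic~\cite{FHB}.

\begin{lemma}\label{lem:major}
For every $Y'$,
\begin{equation}\label{eq:major}
\phi(Y')\le\phi(Y)+\|W_1^{1/2}Y'W_2^{1/2}\|_*-d .
\end{equation}
The function $F(L,\cdot)$ is convex, and $\partial F/\partial x_i=\theta-h_i$. Every stationary pair is $0$-stationary.
\end{lemma}

\begin{proof}
Let $Y'=U\Sigma V^T=T_1T_2^T$ be the SVD and any factorization. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality,
\[
\det(\Id+\Sigma)=\det\big([\Id,U^TT_1][\Id,V^TT_2]^T\big)\le\prod_{a=1,2}\det(\Id+T_aT_a^T)^{1/2}.
\]
Concavity of $\log\det$ at $W_a^{-1}$ gives $\log\det(\Id+T_aT_a^T)\le\phi(Y)+\|W_a^{1/2}T_a\|_F^2-d$. Choose $T_a$ so that the matrices $W_a^{1/2}T_a$ are the balanced factors of $W_1^{1/2}Y'W_2^{1/2}$. This proves \eqref{eq:major}.

Rescaling preserves the rank. Along matrices of fixed rank, the differential of $\phi$ at $Y=U\Sigma V^T$ is the inner product with $U(\Id+\Sigma)^{-1}V^T$. This gives the formula for $\partial F/\partial x_i$. Next, $e^{\phi(Y)}$ is the sum of the nuclear norms of the exterior powers of $Y$. Each nonzero summand is log-convex in $x$, by the inequality $\|D^{1/2}RD'^{1/2}\|_*^2\le\|R\|_*\|DRD'\|_*$ for positive diagonal $D,D'$~\cite{BD}. A sum of log-convex functions is log-convex, so $F(L,\cdot)$ is convex.

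Stationarity in $x$ is (S1). If (S2) fails with $\zeta=0$, then by \eqref{eq:major} and convexity of the nuclear norm, $F$ has a negative derivative in the direction from $L$ to $AZ^*B^T$.
\end{proof}

The next lemma is the only place in this proof where randomness of $\Omega$ is used. It combines two known ways of compressing inner products, mistake bounds~\cite{Zhang} and random projections~\cite{AK}, with a count of level sets as in~\cite{HR}. Related inequalities for the max-norm appear in~\cite{FS,LSJR}.

\begin{lemma}\label{lem:sample}
Fix orthogonal projectors $\Pi_1^*$ on $\R^m$ and $\Pi_2^*$ on $\R^n$ whose diagonal entries are at most $\theta$. Let $\beta=C_1\log^3N/\rho$ for a suitable numerical constant $C_1$. With probability at least $1-N^{-10}$, for every $\eta'\ge0$, every matrix
\[
E'=\Pi_1^*S_1+S_2\Pi_2^*+R_1+R_2+R_3+R_4
\]
whose entries on $\Omega$ are at most $\eta'$ in absolute value satisfies
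\[
\|E'\|_F^2\le\beta\Big(\theta\|S_1\|_F^2+\theta\|S_2\|_F^2+\sum_lg(R_l)\Big)+100\,\eta'^2mn .
\]
\end{lemma}

\begin{proof}
If the bracket is zero, then $E'=0$. Otherwise we may assume by homogeneity that it equals $1$. All entries of $E'$ are then below $5$ in absolute value. For each power of two $u\in[1/N,1]$, we construct a fixed family of at most $\exp(Cu^{-2}\log^2N)$ matrices that approximates every such $E'$ within $2u$ in each entry.

Let $z=(S_1,S_2)$ and $a_{ij}=(\Pi_1^*e_ie_j^T,\ e_ie_j^T\Pi_2^*)$. The entries of $\Pi_1^*S_1+S_2\Pi_2^*$ are $\langle z,a_{ij}\rangle$, where $|z|^2\le1/\theta$ and $|a_{ij}|^2\le2\theta$. Start from $\hat z=0$. While some $|\langle z-\hat z,a_{ij}\rangle|$ exceeds $u$, add $\pm\frac{u}{2\theta}a_{ij}$ to $\hat z$, with the sign of that inner product. Each step lowers $|z-\hat z|^2$ by at least $u^2/(2\theta)$. So the final $\hat z$ is described by a list of at most $2/u^2$ signed positions.

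Now let $R$ be one of the $R_l$, with optimal vectors $z_i$ and $\gamma=\max_i|z_i|^2$. Then $\gamma\le1$ and $\gamma\sum_i|z_i|^2\le1$. Entries on a line with $\gamma|z_i|^2\le u^2/16$ are approximated by zero. To each other line assign $k_i=\lceil C'\gamma|z_i|^2u^{-2}\log N\rceil$, where $C'$ is a large constant. Then $k_i\ge(C'/16)\log N$ and $\sum_ik_i\le Cu^{-2}\log N$. Draw independent standard Gaussian vectors $b_1,b_2,\ldots$. By Bernstein's inequality, with probability at least $3/4$ all pairs of these lines satisfy, with $k'=\min(k_i,k_j)$,
\[
\Big|\frac1{k'}\sum_{t\le k'}\langle b_t,z_i\rangle\langle b_t,z_j\rangle-\langle z_i,z_j\rangle\Big|\le C|z_i||z_j|\sqrt{\frac{\log N}{k'}}\le\frac u8 .
\]
With probability at least $3/4$, all the numbers $\langle b_t,z_i\rangle$ with $t\le k_i$ are at most $N^C$ in absolute value. Fix an outcome with both properties. Round these numbers to a grid whose mesh is a sufficiently small fixed power of $1/N$. The list of triples $(i,t,\textrm{rounded value})$ then determines $R$ within $u/4$ in each entry. In total we use $Cu^{-2}\log N$ symbols from an alphabet of size $N^C$, which gives the family.

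To each member $\hat E$ attach the set $\{(i,j):|[\hat E]_{ij}|>3u\}$. A fixed set of size $v$ misses $\Omega$ with probability at most $e^{-\rho v}$. Take a union bound over all $u$ and all members. With probability at least $1-N^{-10}$, every attached set that misses $\Omega$ has size at most $C\log^2N/(\rho u^2)$.

If $u\ge\eta'$, the set attached to an approximation of $E'$ misses $\Omega$, and it contains all positions with $|[E']_{ij}|>5u$. So the entries with absolute value in $(5u,10u]$ contribute at most $C\log^2N/\rho$ to $\|E'\|_F^2$. There are $O(\log N)$ values of $u$. The remaining entries are at most $10\max(\eta',1/N)$ in absolute value and contribute at most $100\eta'^2mn+25$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:sample}. Let $U$ be a matrix with $\|U\|\le1$ whose rows are indexed by side $a$. Define its \emph{defect} by
\[
\dft(U)=\tr(\Id-U^TU)+\|(\Id-\Pi_a^*)U\|_F^2 .
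\]
Suppose $U'$ is obtained by multiplying some rows, of total squared norm $w$, by numbers in $[0,1]$. The first term grows by at most $w$, and $\|U'-U\|_F^2\le w$. Hence
\begin{equation}\label{eq:defect}
\dft(U')\le2\dft(U)+3w .
\end{equation}

The following lemma confines an error to a few lines. It needs no bound on the sizes of $S_1$, $S_2$ and $R$, nor on the number of columns of $U_1$ and $U_2$. Measuring error outside a few lines follows~\cite{KLLST}.

\begin{lemma}\label{lem:local}
Let $\theta'\ge\theta$, $q,s>0$ and $\nu'\ge0$, with $\beta(\theta'+q/s)\le\eps$. Let
\[
E'=U_1S_1^T+S_2U_2^T+R+Q
\]
have entries at most $\eta'$ in absolute value on $\Omega$. The first two terms may be absent. Assume that:
\begin{itemize}
\item[(i)] each $U_a$ has $\|U_a\|\le1$, $\dft(U_a)\le q$ and squared row norms at most $\theta'$;
\item[(ii)] $\rank(R)\le q$, $\|Q\|_F^2\le\nu'$ and $g(Q)\le4\theta'\nu'$.
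\end{itemize}
Then there is a set $J$ of at most $2s$ lines with $\|E'\off{J}\|_F^2\le C\eps\nu'+C\eta'^2mn$.
\end{lemma}

\begin{proof}
Let $\lambda=q+\theta's$. For $y\in[0,\infty)^N$, define
\[
\Phi(y)=\min\Big\{\|R'\|_*^2+\lambda\|T_1\|_F^2+\lambda\|T_2\|_F^2\ :\ (E'-Q)^y=U_1^yT_1^T+T_2(U_2^y)^T+R'\Big\}.
\]
Rescaling a decomposition gives $\Phi(y')\le e^{4\|y-y'\|_\infty}\Phi(y)$, so $\Phi$ is continuous. Fix $\xi>0$ and let $y$ minimize the coercive function
\[
\log(\Phi(y)+\xi)+\frac2s\sum_iy_i .
\]
Put $\bar\Phi=\Phi(y)+\xi$ and $J=\{i:y_i>0\}$. Lowering all $y_i$ with $i\in J$ by a small $t$ raises the logarithm by at most $4t$ and lowers the second term by $2t|J|/s$. Hence $|J|\le2s$. By \eqref{eq:defect}, $\dft(U_a^y)\le6\lambda$.

Take an optimal decomposition at $y$. Let $z_i$ be the vectors of the balanced factorization of $R'$, and let $t_i$ be the row of $T_1$ or $T_2$ indexed by line $i$. Raising $y_i$ by $t$ multiplies $z_i$ and $t_i$ by $e^{-t}$. The squared nuclear norm of a product is at most the product of the squared Frobenius norms of its two factors. So $\Phi$ drops by at least $(1-e^{-2t})(\|R'\|_*|z_i|^2+\lambda|t_i|^2)$. Letting $t\to0$ and using minimality of $y$, we get
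\[
\|R'\|_*|z_i|^2+\lambda|t_i|^2\le\bar\Phi/s\qquad\textrm{for every line }i .
\]
Thus $g(R')\le2\bar\Phi/s$. With $\alpha=\bar\Phi/(\lambda s)$, we also have $|t_i|^2\le\alpha$ and $\|T_a\|_F^2\le\alpha s$.

Write $U_a^y=\Pi_a^*U_a^y+V_a$. The rows of $V_a$ have squared norm at most $4\theta'$, and $\|V_a\|_F^2\le6\lambda$. Multiply $V_1$ by $(\alpha/\theta')^{1/4}$ and divide $T_1$ by the same number. This factorization gives
\[
g(V_1T_1^T)\le4\sqrt{\alpha\theta'}\,\big(6\lambda\sqrt{\alpha/\theta'}+s\sqrt{\alpha\theta'}\big)\le28\,\bar\Phi/s .
\]
The same bound holds for $g(T_2V_2^T)$. Moreover $\theta\|U_a^yT_a^T\|_F^2\le\theta\alpha s\le\bar\Phi/s$. Apply Lemma~\ref{lem:sample} to $E'^y$, with the four terms $V_1T_1^T$, $T_2V_2^T$, $R'$ and $Q^y$:
\begin{equation}\label{eq:up}
\|E'^y\|_F^2\le C\beta(\bar\Phi/s+\theta'\nu')+C\eta'^2mn .
\end{equation}

It remains to bound $\Phi(y)$. Let $P_a$ project onto the left singular vectors of $U_a^y$ whose squared singular value is at least $1/2$. By the defect bound, $(\Id-P_a)U_a^y$ has rank at most $12\lambda$. Split $G'=(E'-Q)^y$ as
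\[
G'=P_1G'+(\Id-P_1)G'P_2+(\Id-P_1)G'(\Id-P_2).
\]
The first two terms can be written as $U_1^yT_1'^T$ and $T_2'(U_2^y)^T$, with $\|T_a'\|_F^2\le2\|G'\|_F^2$. The third has rank at most $25\lambda$. Therefore
\[
\Phi(y)\le C\lambda\|G'\|_F^2\le C\lambda\big(\|E'^y\|_F^2+\nu'\big).
\]
Insert this in \eqref{eq:up}. Since $\beta\lambda/s\le\eps$, the term $\|E'^y\|_F^2$ on the right can be absorbed, and
\[
\|E'\off{J}\|_F^2\le\|E'^y\|_F^2\le C\eps\nu'+C\eta'^2mn+C\beta\xi/s .
\]
There are finitely many sets $J$, so we may let $\xi\to0$.
\end{proof}

Next we use stationarity. It turns a small error outside a few lines into a bound on the effective rank.

\begin{lemma}\label{lem:count}
Let $L_0$ be feasible and of rank at most $r$, and let $(L,x)$ be $\zeta$-stationary. Let $J$ be a set of lines and put $t=\theta|J|+\|E\off{J}\|_F^2$. Let $P_1$ and $P_2$ project onto the column space of $Y_+$ and the row space of $M$, respectively, after the coordinates in $J$ are set to zero. Then
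\[
k\le r+16t\qquad\textrm{and}\qquad\nu\le C\big(t+\zeta+\langle P_1,W_1\rangle+\langle P_2,W_2\rangle\big).
\]
\end{lemma}

\begin{proof}
Let $Y'=U\Sigma V^T$ be the part of the SVD of $Y$ with singular values above $1/4$. By (S1), the rows of $U$ and $V$ have squared norm at most $5\theta$. So $U\off{J}$ and $V\off{J}$ together have at most $10\theta|J|$ singular values below $1/\sqrt2$, zeros included. Raising these to $1/\sqrt2$ changes $Y'\off{J}$ by a matrix of rank at most $10\theta|J|$, and the result has at least $k$ singular values above $1/2$. Now
\[
Y'\off{J}=M\off{J}+E\off{J}-(Y-Y')\off{J},
\]
where the first term has rank at most $r$ and the last has norm at most $1/4$. Hence $E\off{J}$ has at least $k-10\theta|J|-r$ singular values above $1/4$. This proves the first bound.

By (S2) and the optimality condition for \eqref{eq:lrfd}, there is a matrix $O$ with $\|O\|\le1$ such that $G=W_1^{1/2}OW_2^{1/2}$ satisfies
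\[
\langle G,L'^x/\delta\rangle\ge d-\zeta\qquad\textrm{for all feasible }L'.
\]
Each term $\sigma uv^T$ of the SVD of $Y$ has $\langle G,\sigma uv^T\rangle\le\sigma/(1+\sigma)$. Therefore $\langle G,Y\rangle\le d$ and $\langle G,Y_-\rangle\ge\nu/2-\zeta$. Each entry of $L-(L-L_0)\off{J}$ is the corresponding entry of $L$ or of $L_0$, so this matrix is feasible. It follows that $\langle G,E\off{J}\rangle\le\zeta$.

The balanced factorization of $Y_-$ gives $\|Y_--(Y_-)\off{J}\|_*\le2\sqrt{2\theta|J|\nu}$. The matrix $\Delta=(Y_+-M)\off{J}=(E-Y_-)\off{J}$ satisfies $(\Id-P_1)\Delta(\Id-P_2)=0$ and $\|\Delta\|_F\le\sqrt t+\sqrt\nu$. Since $\|G\|\le1$, we obtain
\[
\frac\nu2-\zeta-2\sqrt{2t\nu}\le\langle G,E\off{J}\rangle-\langle G,\Delta\rangle\le\zeta+\big(\|P_1G\|_F+\|GP_2\|_F\big)\big(\sqrt t+\sqrt\nu\big).
\]
Finally, $\|P_1G\|_F^2\le\langle P_1,W_1\rangle$ and $\|GP_2\|_F^2\le\langle P_2,W_2\rangle$. The second bound follows from the inequality of arithmetic and geometric means.
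\end{proof}

The weights of a stationary pair depend on $\Omega$, while Lemma~\ref{lem:sample} needs fixed projectors. The next lemma lets us compare the two. Let $\Pi_1(x)$ and $\Pi_2(x)$ project onto the column and row spaces of $L_0^x$, and let $\ell_i(x)$ be the leverage scores. Let $V_a$ be an orthonormal basis of the range of $\Pi_a(0)$, and define
\begin{equation}\label{eq:f}
f_a(x)=\tfrac12\log\det\big((V_a^x)^TV_a^x\big).
\end{equation}
By the Cauchy--Binet formula $f_a$ is convex. On side $a$ we have $\partial f_a/\partial x_i=-\ell_i(x)$.

\begin{lemma}\label{lem:angle}
For all $x,x'\in\R^N$,
\[
\sum_{a=1,2}\|\Pi_a(x)-\Pi_a(x')\|_F^2\le2\sum_i\big(\ell_i(x')-\ell_i(x)\big)(x_i-x_i').
\]
\end{lemma}

\begin{proof}
Fix a side, and let $\alpha_1,\ldots,\alpha_r$ be the principal angles between the two subspaces. With $\bar x=(x+x')/2$ we have $(V_a^x)^TV_a^{x'}=(V_a^{\bar x})^TV_a^{\bar x}$. Hence $\prod_l\cos\alpha_l=\exp(2f_a(\bar x)-f_a(x)-f_a(x'))$. By convexity,
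\[
\sum_l\sin^2\alpha_l\le-\sum_l\log\cos^2\alpha_l=2\big(f_a(x)+f_a(x')-2f_a(\bar x)\big)\le\langle\nabla f_a(x)-\nabla f_a(x'),x-x'\rangle .
\]
The left side equals $\frac12\|\Pi_a(x)-\Pi_a(x')\|_F^2$.
\end{proof}

We now assume the hypotheses of Theorem~\ref{thm:exact}. Write $\tau=\tau_\kappa(L_0)$ and $T=\log(e\kappa)$, and let $x^0\in[0,\log\kappa]^N$ attain $\tau$. A leverage score is the maximum of $v_i^2/|v|^2$ over the nonzero vectors of the subspace. Therefore
\begin{equation}\label{eq:mono}
x\le x^0\textrm{ and }x_i=x_i^0\quad\Longrightarrow\quad\ell_i(x)\le\tau .
\end{equation}
Let $x^*$ minimize $f_1(x)+f_2(x)+\theta\sum_ix_i$ over $0\le x\le x^0$, and put $\ell_i^*=\ell_i(x^*)$. If $x_i^*=x_i^0$, the partial derivative $\theta-\ell_i^*$ is positive by \eqref{eq:mono}, which forces $x_i^*=0$. The optimality conditions therefore give
\begin{equation}\label{eq:ref}
\ell_i^*\le\theta\textrm{ for all }i,\quad\textrm{with equality whenever }x_i^*>0 .
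\end{equation}
We use Lemma~\ref{lem:sample} with $\Pi_a^*=\Pi_a(x^*)$, which does not depend on $\Omega$. Put
\[
K=\kappa N,\qquad\sigma=\frac{\sigma_r(L_0)}{\delta\kappa^2}\ge C_0\kappa^7N^5,\qquad\iota=\frac{\eps\theta}{10N}.
\]
Since $1/N\le\tau\le\theta\le1$, a sufficiently large $C_0$ ensures that
\begin{equation}\label{eq:par}
\tau\le\eps\theta,\qquad\beta\theta T\le\eps^3,\qquad 6K/\sigma\le\iota,\qquad3/\sigma\le\iota^2 .
\end{equation}
The following lemma is the main step. It places every approximately stationary pair close to $L_0$.

\begin{lemma}\label{lem:global}
If $(L,x)$ is $\eps\theta$-stationary, then $x\le x^0$ and $\|E\|_F\le K$.
\end{lemma}

\begin{proof}
Let $\cB$ be a smallest set of lines with $\|E\off{\cB}\|_F\le K$. Let $\cD=\{i:x_i>x_i^0\}$ and $J_0=\cB\cup\cD$. Define
\[
\Gamma=(d-r)_++\theta|\cB|+\theta|\cD|+\theta\le4N .
\]
We shall show that $\Gamma-\theta\le C\eps\Gamma$. For small $\eps$ this gives $\Gamma<2\theta$, so $\cB$ and $\cD$ are empty, as required.

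Let $\tilde x$ equal $x^0$ on $J_0$ and $x$ elsewhere, so that $0\le\tilde x\le x^0$. Put $\tilde\Pi_a=\Pi_a(\tilde x)$ and $\tilde\ell_i=\ell_i(\tilde x)$, and take the SVD $L_0^{\tilde x}/\delta=\tilde U_1\tilde\Sigma\tilde U_2^T$. All $r$ singular values are at least $\sigma$. By \eqref{eq:mono}, $\tilde\ell_i\le\tau$ on $J_0$.

\medskip\noindent\textbf{Step 1. The correct directions of $Y$.}
Let $\mathcal{C}_a\subset\R^r$ be spanned by the eigenvectors of $(\tilde U_a)\off{J_0}^T(\tilde U_a)\off{J_0}$ with eigenvalue at least $1/2$. The two codimensions sum to at most $2\tau|J_0|$. For $c\in\mathcal{C}_1\cap\tilde\Sigma\,\mathcal{C}_2$ there is a vector $z$, linear in $c$ and zero on $J_0$, with
\[
\tilde\Sigma\tilde U_2^Tz=c,\qquad|z|\le\sqrt2\,|c|/\sigma .
\]
Then $[Mz]_i=e^{\tilde x_i-x_i}[\tilde U_1c]_i$. Put $w=Y_+z$. Since $w-Mz=(E-Y_-)z$, we have $|(w-Mz)\off{\cB}|\le3K|c|/\sigma$. Looking at the coordinates outside $J_0$ gives $|w|\ge|c|/2$.

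These vectors $w$ therefore form a subspace $\cW_1$ of the column space of $Y_+$, of dimension $r_1\ge r-2\tau|J_0|$. By \eqref{eq:par}, each unit vector $w\in\cW_1$ satisfies
\begin{equation}\label{eq:w}
|c|\le2,\qquad|(w-Mz)\off{\cB}|\le\iota,\qquad w^TW_1w\le z^T(Y_+^TY_+)^{1/2}z\le|z|\le\iota^2 .
\end{equation}
Transposing gives a subspace $\cW_2$ of the row space of $Y_+$, of dimension $r_2$, with the same properties. Let $\Psi_a$ project onto $\cW_a$, and let $\omega_i$ denote the diagonal entries of these projectors.

Writing $w=H_aw+W_aw$ gives $|w_i|\le\sqrt{h_i}+\iota$. Thus $\omega_i\le h_i+3\iota\le2\theta$. Also $\langle\Psi_a,W_a\rangle\le N\iota^2$. Comparing the traces $d$ and $r_a$, we find on each side that
\begin{equation}\label{eq:excess}
\max\Big\{\langle H_a,\Id-\Psi_a\rangle,\ \sum_{i\textrm{ on side }a}|h_i-\omega_i|\Big\}\le d-r_a+6N\iota\le(d-r)_++2\eps\Gamma .
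\end{equation}
The first quantity in the maximum is at least $(k-r_a+\nu)/2$. Hence
\begin{equation}\label{eq:knu}
k-r_a+\nu\le C\Gamma .
\end{equation}
For $i\in\cD\setminus\cB$, condition (S1) gives $h_i=\theta$, while \eqref{eq:w} gives $\omega_i\le(2\sqrt\tau+\iota)^2\le\theta/2$. So \eqref{eq:excess} also yields
\begin{equation}\label{eq:deep}
\theta|\cD|\le\theta|\cB|+4(d-r)_++8\eps\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 2. Comparison with the fixed projectors.}
Fix a side. Let $\lambda_i$ be the diagonal entries of the projector onto the range of $(\tilde U_a)\off{J_0}$. They sum to at most $r$. For $i\notin J_0$ we have $\tilde\ell_i\le\lambda_i$. We also have $\omega_i\le\lambda_i+3\iota$, because by \eqref{eq:w} each $w\off{J_0}$ is within $\iota$ of that range. The sums of $\tilde\ell_i$ and of $\omega_i$ over the lines of this side outside $J_0$ are both at least $r-C\Gamma$. Hence both sequences are within $C\Gamma$ of $(\lambda_i)$ in $\ell_1$ distance on those lines. Together with \eqref{eq:excess}, this gives
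\begin{equation}\label{eq:l1}
\sum_{i\notin J_0}|h_i-\tilde\ell_i|\le C\Gamma .
\end{equation}
By (S1) and \eqref{eq:ref}, $(\ell_i^*-h_i)(x_i-x_i^*)\le0$ for every line. Moreover $|\tilde x_i-x_i^*|\le T$. Lemma~\ref{lem:angle} now gives
\begin{equation}\label{eq:align}
\sum_a\|\tilde\Pi_a-\Pi_a^*\|_F^2\le2T\Big(\sum_{i\notin J_0}|h_i-\tilde\ell_i|+\theta|J_0|\Big)\le CT\Gamma .
\end{equation}

Let the columns of $\bar W$ be an orthonormal basis of $\cW_1$, and let the columns of $\bar C$ be the corresponding vectors $c$. Then $\|\bar C\|\le2$. Treating the rows outside and inside $J_0$ separately, we get
\[
\|(\Id-\tilde\Pi_1)\Psi_1\|_F^2\le\|\bar W-\tilde U_1\bar C\|_F^2\le N\iota^2+(4\theta+8\tau)|J_0|\le C\Gamma .
\]
Let $U_1$ be an orthonormal basis of the column space of $Y_+$. Its squared row norms are at most $2\theta$. By \eqref{eq:knu} and \eqref{eq:align},
\[
\dft(U_1)\le k-r_1+\|(\Id-\Pi_1^*)\Psi_1\|_F^2\le CT\Gamma,\qquad\dft(\tilde U_2)\le CT\Gamma .
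\]

\medskip\noindent\textbf{Step 3. The error lies on few lines.}
Let $\cH$ be the set of columns with $\tilde\ell_j>\theta/\eps$. It is disjoint from $J_0$, and $h_j\le\tilde\ell_j/2$ on it. By \eqref{eq:l1},
\[
\sum_{j\in\cH}\tilde\ell_j\le C\Gamma,\qquad\theta|\cH|\le C\eps\Gamma .
\]
Let $D$ be the $n\times n$ diagonal matrix with entry $0$ for $j\in\cH$ and $\min(1,e^{x_j-\tilde x_j})$ otherwise. Its entries are at least $1/\kappa$ outside $\cH$, and they equal $1$ outside $\cH\cup\cB$.

We can write $Y_+D=U_1S_1^T$ and $-MD=S_2U_2^T$, where $U_2=D\,\tilde U_2^{\,x-\tilde x}$. The matrix $U_2$ arises from $\tilde U_2$ by multiplying rows in $\cD\cup\cH$ by numbers in $[0,1]$. Its squared row norms are at most $\theta/\eps$, and $\dft(U_2)\le CT\Gamma$ by \eqref{eq:defect}. The matrix
\[
ED=U_1S_1^T+S_2U_2^T+Y_-D
\]
vanishes on $\Omega$. Apply Lemma~\ref{lem:local} to it, with $\theta'=\theta/\eps$, $q=CT\Gamma$, $s=\eps\Gamma/\theta$ and $\nu'=\nu$. Condition (ii) follows from \eqref{eq:tail}, and $\beta(\theta'+q/s)\le C\eps^2\le\eps$ by \eqref{eq:par}. Using \eqref{eq:knu}, we obtain a set $J'$ with
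\[
\theta|J'|\le2\eps\Gamma,\qquad\|(ED)\off{J'}\|_F^2\le C\eps\Gamma .
\]
In particular $\|E\off{(J'\cup\cH)}\|_F\le\kappa\sqrt{C\eps\Gamma}\le K$. Since $\cB$ is a smallest set with this property, $|\cB|\le|J'|+|\cH|$. Put $J=J'\cup\cH\cup\cB$. As $D$ is the identity outside $J$,
\begin{equation}\label{eq:t}
\theta|\cB|\le\theta|J|+\|E\off{J}\|_F^2\le C\eps\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 4. The excess rank is small.}
Apply Lemma~\ref{lem:count} with this $J$. It gives $k\le r+C\eps\Gamma$, so both of its projectors satisfy $\tr P_a\le r_a+C\eps\Gamma$. For a unit vector $w\in\cW_a$, the vector $w\off{J}$ is within $\iota$ of the range of $P_a$. For $a=1$ it lies in that range. For $a=2$ this follows from \eqref{eq:w}, because $\cB\subset J$. Hence $\|(\Id-P_a)\Psi_a\|_F^2\le4\theta|J|+2N\iota^2\le C\eps\Gamma$, and
\[
\|(\Id-\Psi_a)P_a\|_F^2=\tr P_a-r_a+\|(\Id-P_a)\Psi_a\|_F^2\le C\eps\Gamma .
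\]
It follows that
\[
\langle P_a,W_a\rangle=\|W_a^{1/2}P_a\|_F^2\le2\langle\Psi_a,W_a\rangle+2\|(\Id-\Psi_a)P_a\|_F^2\le C\eps\Gamma .
\]
The second bound of Lemma~\ref{lem:count} now gives $\nu\le C\eps\Gamma$. Since $d\le k+\nu$, we have $(d-r)_+\le C\eps\Gamma$. Combining this with \eqref{eq:t} and \eqref{eq:deep} proves $\Gamma-\theta\le C\eps\Gamma$.
\end{proof}

The last lemma shows that a dictionary this close to the truth is already exact.

\begin{lemma}\label{lem:finish}
If $0\le x\le x^0$ and $\|E\|_F\le K$, then $M$ is the unique minimizer of $\|W_1^{1/2}Y'W_2^{1/2}\|_*$ subject to $\PO(Y'-M)=0$.
\end{lemma}

\begin{proof}
Write $\Pi_a=\Pi_a(x)$. Let $\Delta\ne0$ vanish on $\Omega$, and put $R=(\Id-\Pi_1)\Delta(\Id-\Pi_2)$. Let $\Delta'=\Delta^{x^*-x}$ and $R'=(\Id-\Pi_1^*)\Delta'(\Id-\Pi_2^*)$. The rescaling carries the range of $\Pi_a$ to that of $\Pi_a^*$. So $R'=(\Id-\Pi_1^*)R^{x^*-x}(\Id-\Pi_2^*)$, and $\|R'\|_*\le\kappa^2\|R\|_*$. Apply Lemma~\ref{lem:sample} to $\Delta'=\Pi_1^*\Delta'+(\Id-\Pi_1^*)\Delta'\Pi_2^*+R'$:
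\[
\|\Delta'\|_F^2\le2\beta\theta\|\Delta'\|_F^2+2\beta\|R'\|_*^2 .
\]
Since $\beta\theta\le1/4$ and $\beta\le N$, we get
\begin{equation}\label{eq:inj}
0<\|\Delta\|_F\le\kappa^2\|\Delta'\|_F\le2N\kappa^4\|R\|_* .
\end{equation}

Write $W_1^{-1}=S+Q$ with $S=(MM^T)^{1/2}$. The inequality $\|(YY^T)^{1/2}-(MM^T)^{1/2}\|_F\le\sqrt2\|Y-M\|_F$ of~\cite{AY} gives $\|Q\|\le3K$. In particular $\|W_1^{-1/2}(\Id-\Pi_1)\|^2\le3K$. For $v$ in the range of $\Pi_1$ we have $W_1Sv=v-W_1Qv$. As $\sigma_r(M)\ge\sigma$,
\[
|W_1Sv|\le4K|v|,\qquad|W_1^{1/2}Sv|^2=v^T(S-Q+QW_1Q)v\ge\tfrac\sigma2|v|^2 .
\]
Let $U\Sigma V^T$ be the SVD of $W_1^{1/2}MW_2^{1/2}$. The range of $U$ consists of the vectors $W_1^{1/2}Sv$, so $\|W_1^{1/2}U\|^2\le32K^2/\sigma$. The same bounds hold on the other side.

Let $\Xi$ be the polar factor of $R$, so that $\|\Xi\|=1$ and $\langle\Xi,\Delta\rangle=\|R\|_*$. The matrix $O=W_1^{-1/2}\Xi W_2^{-1/2}/(3K)$ satisfies $\|O\|\le1$, $U^TO=0$ and $OV=0$. Thus $UV^T+O$ is a subgradient of the nuclear norm at $W_1^{1/2}MW_2^{1/2}$. Passing from $M$ to $M+\Delta$ therefore raises the objective by at least
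\[
\frac{\|R\|_*}{3K}-\frac{32K^2\sqrt r}{\sigma}\|\Delta\|_F .
\]
This is positive by \eqref{eq:inj}, because $\sigma\ge C_0\kappa^7N^5$.
\end{proof}

As $1/C_0\le\eps$, Lemmas~\ref{lem:global} and~\ref{lem:finish} prove the second assertion of Theorem~\ref{thm:exact}. A stationary pair is $0$-stationary, so its own coefficient matrix solves \eqref{eq:lrfd}. Uniqueness of the solution gives $L=L_0$. \qed

\subsection{Proof of Theorem \ref{thm:noisy}}

Use Lemma~\ref{lem:sample} with $\Pi_1^*=0$ and $\Pi_2^*=0$. Its event then does not involve $L_0$. On $\Omega$ the entries of $E$ are at most $\eta'=2\eta/\delta$ in absolute value, and $\eta'^2mn\le4r$. Apply Lemma~\ref{lem:local} to $E=(Y_+-M)+Y_-$, with
\[
q=r+2d,\qquad s=\eps q/\theta,\qquad\theta'=\theta,\qquad\nu'=\nu\le q .
\]
Its hypotheses hold by \eqref{eq:tail} and because $C_0$ is large. We obtain a set $J'$ with
\[
t=\theta|J'|+\|E\off{J'}\|_F^2\le C\eps d+Cr .
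\]
In Lemma~\ref{lem:count} we have $\langle P_1,W_1\rangle\le k$ and $\langle P_2,W_2\rangle\le r$. That lemma gives
\[
d\le k+\nu\le C(r+t)\le Cr+C\eps d .
\]
Hence $d\le Cr$ and $t\le Cr$. The numbers $h_i$ sum to $2d$, so by (S1) at most $2d/\theta$ lines have $x_i>0$. Let $J$ consist of these lines together with $J'$. Then $|J|\le Cr/\theta$ and $\|(L-L_0)\off{J}\|_F=\delta\|E\off{J}\|_F\le C\delta\sqrt r$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

After Step 1 is first executed, $F\le F(L_{\rm init},0)\le n_2\log(1+\|L_{\rm init}\|/\delta)$. Step 1 never increases $F$, and by \eqref{eq:major} each update in Step 4 lowers it by more than $\theta/C_0$. Since $F\ge0$, the bound on the number of rounds follows. At termination, Step 1 gives (S1) and the test in Step 4 gives (S2) with $\zeta=\theta/C_0\le1$. Theorems~\ref{thm:exact} and~\ref{thm:noisy} now apply. \qed

\subsection{Proofs of Propositions \ref{prop:convex} and \ref{prop:lower}}

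\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Among the matrices $\pm e_ie_j^T$, let $b\,e_ie_j^T$ maximize $f$. Choose random vectors $u,v$ with $u_i=b$ and $v_j=1$, whose other entries are independent and uniform on $\{\pm1/(2N)\}$. The mean of $uv^T$ is $b\,e_ie_j^T$. By Jensen's inequality, some outcome $L_0=uv^T$ has $f(L_0)\ge f(b\,e_ie_j^T)$. Multiplying row $i$ and column $j$ by $1/(2N)$ makes all entries equal in absolute value, so $\tau_{2N}(L_0)=1/n_2$.

Let $L'$ be $L_0$ with entry $(i,j)$ set to zero. The absolute values of its entries sum to less than $1$, so $L'$ lies in the convex hull of the signed coordinate matrices. Hence $f(L')\le f(b\,e_ie_j^T)\le f(L_0)$. With probability $1-\rho$ the position $(i,j)$ is unobserved, and then $L'$ agrees with $L_0$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The two sides are rescaled independently. After transposing if necessary, we may assume that $\tau_\infty$ is the infimum of the largest row leverage score. With $V_1$ as in \eqref{eq:f}, let
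\[
t^*=\max_{S\ne\emptyset}\frac{r-\rank((V_1)\off{S})}{|S|},
\]
where $S$ ranges over sets of rows. We first show that $\tau_\infty\le t^*$, by the standard argument for such scalings~\cite{Barthe}. Given row weights $x\ge0$, choose a basis $I$ among the rows of $V_1$ greedily, in increasing order of $x_i$. Then
\[
\sum_{i\in I}x_i=\int_0^\infty\Big(r-\rank\big((V_1)\off{\{i:\,x_i>u\}}\big)\Big)\,du\le t^*\sum_ix_i .
\]
By the Cauchy--Binet formula, $f_1(x)\ge c-t^*\sum_ix_i$ for a constant $c$ depending on $V_1$. So for $t>t^*$ the function $f_1(x)+t\sum_ix_i$ has a minimizer over $x\ge0$. There, all row leverage scores are at most $t$. This proves $\tau_\infty\le t^*$.

Let $S$ attain $t^*$. By Markov's inequality, each column has fewer than $t^*|S|$ observed entries in $S$ with probability at least $1/2$, independently of the other columns. For such a column, the observed rows of $V_1$ have rank less than $r$. Some nonzero vector in the column space of $L_0$ then vanishes at all of its observed positions. Adding this vector to that column gives another completion of rank at most $r$.
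\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AK} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.

\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Communications in Mathematical Physics}, 81, 1981.

\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae}, 134, 1998.

\bibitem{BD} R. Bhatia and C. Davis. A Cauchy--Schwarz inequality for operators with applications. \emph{Linear Algebra and its Applications}, 223/224, 1995.

\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

\bibitem{CR} E. Cand{\`e}s and B. Recht. Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 9, 2009.

\bibitem{ChenLi} J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{Journal of Machine Learning Research}, 20, 2019.

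\bibitem{CBSW} Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{CLMMPS} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{FHB} M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{American Control Conference}, 2003.

\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

\bibitem{FS} R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In \emph{COLT}, 2011.

\bibitem{GJZ} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. In \emph{ICML}, 2017.

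\bibitem{GLM} R. Ge, J. Lee and T. Ma. Matrix completion has no spurious local minimum. In \emph{NIPS}, 2016.

\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{SODA}, 2016.

\bibitem{HKS} E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.

\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. In \emph{FOCS}, 2023.

\bibitem{KV} C. K\"ummerle and C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. In \emph{ICML}, 2021.

\bibitem{LSJR} K. Lee, R. S. Srinivasa, M. Junge and J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.

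\bibitem{LL} G. Liu and P. Li. Advancing matrix completion by modeling extra structures beyond low-rankness. arXiv preprint, April 2014.

\bibitem{WZZ} S. Wang, T. Zhang and Z. Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938, 2014.

\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 2002.

\end{thebibliography}

\end{document}
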